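# RESTARTING THE DOUBLE INERTIAL FORWARD-BACKWARD SPLITTING METHOD: A SIGN CRITERION FOR LONG RESTART PERIODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether restarting can destroy the convergence of forward-backward splitting with two or more constant inertial parameters. The parameters are assumed to satisfy a strict frequency condition under which the unrestarted method converges on every solvable problem. In an infinite-dimensional Hilbert space, we prove that all sufficiently spaced restarts preserve weak convergence on every such problem if and only if an explicit scalar sequence is non-negative. Otherwise, there are arbitrarily long restart periods for which the iterates tend to infinity on some solvable problem, although they converge on every solvable affine problem. A corrected restart point removes this failure. Under the parameter conditions of Jolaoso, Shehu, Yao and Xu, every restart schedule converges.

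**Keywords.** Averaged operator; Forward-backward splitting; Restart; Two-step inertia; Weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is $\alpha$-cocoercive and $B:H\to2^H$ is maximal monotone. We consider the inclusion
$$0\in Ax+Bx. \tag{1.1}$$
Its solutions are the fixed points of the forward-backward map $T=(I+\lambda B)^{-1}(I-\lambda A)$, where $0<\lambda<2\alpha$.

Following Alvarez and Attouch [1], one often applies $T$ at an extrapolated point. Extrapolations with several past differences were analysed in [8, 15] under summability conditions involving the iterates. Jolaoso, Shehu, Yao and Xu [13] proved weak convergence without such conditions for
$$x^{k+1}=T\big(x^k+\theta(x^k-x^{k-1})+\delta(x^{k-1}-x^{k-2})\big) \tag{1.2}$$
in a range of parameters $\theta\ge0\ge\delta$. Having observed that progress slows after the first iterations, they suggested restarting the method.

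**Motivation and Innovation.** A restart keeps the current point and erases the stored differences. It is usually regarded as a safeguard. It improves accelerated gradient methods under growth conditions [9, 16], and using inertia only at every second step restores Fejér monotonicity of the even iterates [12]. An adaptive restart may fail to be triggered and hence fail to help [2]. We ask whether restarting can do harm:

*Can a method that converges on every solvable problem (1.1) be made to diverge by restarting it, even rarely?*

For (1.2), the answer is governed by the sequence
$$g_j=1+\theta g_{j-1}+\delta g_{j-2},\qquad g_{-1}=g_{-2}=0. \tag{1.3}$$
A residual $u$ produced $j$ iterations before a restart contributes $-g_ju$ to the restart point. If $g_j<0$, a pull toward the solution thus becomes a push away from it. With one inertial parameter $|\theta|<1$ this never happens.

The closest earlier results that we know concern Runge–Kutta methods. The iterations between two restarts form one Runge–Kutta step with weights $g_j$. It is classical that a negative weight can make one step expand the distance between two trajectories [5, 11]. This does not produce a divergent orbit. For that, one fixed monotone operator must pull at the right moment before each of infinitely many restarts, and we show that no affine operator can do so when the period is long.

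We construct a nonlinear example by sending the orbit along a curve that never returns, at a slowly decreasing speed. The slowdown compensates for the loss of monotonicity caused by the pulls. The general device of prescribing an orbit and then extending the operator is known from examples of weak but not strong convergence [4, 10].

Our contributions are the following. The first three hold for any number of inertial parameters under the frequency condition in Assumption 3.2.

- In infinite dimension, all sufficiently spaced restarts preserve convergence on all solvable problems exactly when every $g_j\ge0$ (Corollary 3.1).
- If some $g_j<0$, then for arbitrarily long periods there is a solvable problem on which the iterates grow like a power of the iteration count while the residuals tend to zero (Theorem 3.2).
- Whatever the signs, convergence holds for affine problems with sufficiently spaced restarts, for restart gaps with summable reciprocals, and for any schedule with a corrected restart point (Theorem 3.1).
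- Under the assumptions of [13], the method (1.2) converges with every restart schedule (Theorem 3.3).

**Organization.** Section 2 collects the tools. Section 3 contains the algorithm, the theorems and their proofs. Section 4 applies them to specific parameters, and Section 5 lists what remains open.

## 2. Preliminaries

A map $T:H\to H$ is $\beta$-averaged, $0<\beta<1$, if $T=(1-\beta)I+\beta N$ with $N$ nonexpansive. Put
$$c:=1-\frac1{2\beta}.$$
For $w,w'\in H$, write $x=Tw$, $u=w-x$, $z=x+cu$, and likewise $x',u',z'$. Averagedness is equivalent to
$$\|x-x'\|^2\le\|w-w'\|^2-\frac{1-\beta}{\beta}\|u-u'\|^2, \tag{2.1}$$
and, after expanding, to
$$\langle u-u',z-z'\rangle\ge0. \tag{2.2}$$

The forward-backward map is averaged with $\beta=2\alpha/(4\alpha-\lambda)$, so that $c=\lambda/(4\alpha)$. The map $I-\lambda A$ is $\lambda/(2\alpha)$-averaged if and only if $A$ is $\alpha$-cocoercive. Every monotone subset of $H\times H$ has a maximal monotone extension, whose resolvents are everywhere defined and $\frac12$-averaged. These facts can be found in [3], as can the next lemma, which combines Opial's lemma with the demiclosedness principle.

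**Lemma 2.1.** *Let $T$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$. If $x^k-Tx^k\to0$ and $\|x^k-x^*\|$ converges for each $x^*\in\operatorname{Fix}T$, then $\{x^k\}$ converges weakly to a fixed point.*

**Lemma 2.2.** *Let $d\nu=\frac32(1-|\xi|)^2d\xi$ on $[-1,1]$, and put*
$$K(s)=\int\cos(s\xi)\,d\nu,\qquad S(s)=\int\xi\sin(s\xi)\,d\nu.$$
*Then $S\ge0$ on $[0,\infty)$, $S(s)\ge s/20$ on $[0,1]$, and $K(s)\le K(1)<1$ for $s\ge1$.*

*Proof.* Integration gives $K(s)=6(s-\sin s)/s^3$ and
$$S(s)=-K'(s)=6\,\frac{s(2+\cos s)-3\sin s}{s^4}.$$
The function $s-3\sin s/(2+\cos s)$ vanishes at $0$ and has derivative $(1-\cos s)^2/(2+\cos s)^2$. Hence $S\ge0$ and $K$ is nonincreasing. The bound on $[0,1]$ follows from $\xi\sin(s\xi)\ge s\xi^2/2$ and $\int\xi^2d\nu=1/10$. It also gives $K(1)<K(0)=1$. □

## 3. Main Results

As in [13], we work with the fixed point form of the method. We allow real inertial parameters $\theta_1,\dots,\theta_m$. The method (1.2) is the case $m=2$, $(\theta_1,\theta_2)=(\theta,\delta)$.

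**Assumption 3.1.** The map $T:H\to H$ is $\beta$-averaged and has a fixed point.

**Algorithm 1** (Restarted inertial method)

1. Choose $X_0\in H$ and lengths $n_r\in\{1,2,\dots,\infty\}$. Set $r=0$.
2. (Run $r$.) Put $x^k=X_r$ for $k\le0$. For $0\le k<n_r$, compute
$$w^k=x^k+\sum_{i=1}^m\theta_i(x^{k+1-i}-x^{k-i}),\qquad x^{k+1}=Tw^k.$$
3. Put $X_{r+1}=x^{n_r}$, increase $r$ by one, and return to Step 2.

The *iterates* are the points $x^1,x^2,\dots$ of the successive runs, listed in order. An infinite run is the last one, and $n_0=\infty$ gives the unrestarted method. *Period $n$* means that $n_r=n$ for all $r$.

Define
$$p(\zeta)=1-\sum_{i=1}^m\theta_i\zeta^i,\qquad G(\zeta)=\frac1{(1-\zeta)p(\zeta)}=\sum_{j\ge0}g_j\zeta^j.$$
For $m=2$, these coefficients are given by (1.3).

**Assumption 3.2.**

(i) The polynomial $p$ has no zero in the closed unit disc.

(ii) $\kappa:=\inf\{\operatorname{Re}G(\zeta):|\zeta|=1,\ \zeta\ne1\}-c>0$.

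This is a passivity condition of a classical type; see [7, 14]. Under (i), we have $\sigma:=1/p(1)>0$, and $\gamma_j:=g_j-\sigma$ satisfies $|\gamma_j|\le Cq^j$ for some $q\in(0,1)$. Unless stated otherwise, $C$ denotes constants depending only on the $\theta_i$ and $\beta$.

Within a run, put $u^k=w^{k-1}-x^k$ and $z^k=x^k+cu^k$ for $k\ge1$. By generating functions, the definition of the $u^k$ is equivalent to
$$x^k=x^0-\sum_{l=1}^kg_{k-l}u^l. \tag{3.1}$$
We also use the *corrected point*
$$y^k:=\sigma\Big(x^k-\sum_{i=1}^m\theta_ix^{k-i}\Big)=x^0-\sigma\sum_{l=1}^ku^l=x^k+\sum_{l=1}^k\gamma_{k-l}u^l. \tag{3.2}$$
For $x^*\in\operatorname{Fix}T$, set
$$s_k=\langle u^k,z^k-x^*\rangle,\qquad \Sigma_n=\sum_{k=1}^n\|u^k\|^2,\qquad \omega_n=\sum_{k=1}^nq^{n-k}\|u^k\|^2.$$
Then $s_k\ge0$ by (2.2), and $\sum_{k\le n}\omega_k\le C\Sigma_n$.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, the following hold at each step $n\geq1$ of a run:*
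$$\|y^n-x^*\|^2\le\|x^0-x^*\|^2-2\sigma\sum_{k=1}^ns_k-2\sigma\kappa\Sigma_n, \tag{3.3}$$
$$\|u^n\|^2+\|x^n-y^n\|^2\le C\Sigma_n/n, \tag{3.4}$$
$$\|x^n-x^*\|^2\le\|x^0-x^*\|^2-2\sum_{k=1}^ng_{n-k}s_k-\Big(2\sigma\kappa-\frac Cn\Big)\Sigma_n. \tag{3.5}$$

*Proof.* On the unit circle, $\operatorname{Re}G=\sigma/2+\operatorname{Re}\sum_j\gamma_j\zeta^j$. Parseval's identity therefore gives, for any $d^1,\dots,d^n\in H$,
$$\sum_{k=1}^n\Big\langle d^k,\sum_{l=1}^kg_{k-l}d^l-cd^k\Big\rangle\ge\frac\sigma2\Big\|\sum_{k=1}^nd^k\Big\|^2+\kappa\sum_{k=1}^n\|d^k\|^2. \tag{3.6}$$
Take $d^k=u^k$ and $U=\sum_{k\le n}u^k$. By (3.1),
$$\sum_{k\le n}s_k\le\langle U,x^0-x^*\rangle-\frac\sigma2\|U\|^2-\kappa\Sigma_n,$$
which is (3.3).

Next take $d^k=u^k-u^{k-1}$, with $u^0=0$. For $1\le j<k$,
$$z^k-z^{k-1}=-\sigma u^j-f^k-\sum_{l=j+1}^kg_{k-l}d^l+cd^k,\qquad f^k:=\sum_{l=1}^j\gamma_{k-l}d^l,$$
and $\sum_{k>j}\|f^k\|^2\le C\omega_j$. By (2.2), $\langle d^k,z^k-z^{k-1}\rangle\ge0$. Summing over $j<k\le n$ and applying (3.6) to $d^{j+1},\dots,d^n$, we obtain
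$$\frac\sigma2\big(\|u^n\|^2-\|u^j\|^2\big)\le-\sum_{k=j+1}^n\big(\kappa\|d^k\|^2+\langle d^k,f^k\rangle\big)\le C\omega_j.$$
Thus $\|u^n\|^2\le C\omega_j$ for $1\le j\le n$. Averaging over $j$ gives $\|u^n\|^2\le C\Sigma_n/n$.

Put $\eta=(\Sigma_n/n)^{1/2}$. Since $k(n-k+1)\ge n$, the last estimate at step $k\le n$ gives $\|u^k\|\le C(n-k+1)\eta$. By (3.2),
$$\|x^k-y^k\|+\|x^n-z^k\|+\|x^n-w^{k-1}\|\le C(n-k+1)^2\eta. \tag{3.7}$$
This completes (3.4). Finally,
$$\begin{aligned}\|x^n-x^*\|^2&\le\|y^n-x^*\|^2+2\langle x^n-y^n,x^n-x^*\rangle\\&=\|y^n-x^*\|^2-2\sum_{k=1}^n\gamma_{n-k}\big(s_k+\langle u^k,x^n-z^k\rangle\big).\end{aligned}$$
The inner products in the last sum contribute at most $C\eta^2$, by (3.7) and the decay of $\gamma_j$. Now (3.3) gives (3.5). □

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 (i) hold, and that Step 3 uses either $x^{n_r}$ or $y^{n_r}$. Suppose that the sum of $\|u^k\|^2$ over all runs is finite. If there are infinitely many runs, suppose also that $\|X_r-x^*\|$ converges for each fixed point $x^*$. Then the iterates converge weakly to a fixed point.*

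*Proof.* By (3.2), $\|x^k-y^k\|^2+\|z^k-y^k\|^2\le C\omega_k$. Since $y^k=y^{k-1}-\sigma u^k$ and $s_k\ge0$,
$$\|y^k-x^*\|^2-\|y^{k-1}-x^*\|^2\le2\sigma\langle u^k,z^k-y^k\rangle\le C\omega_k.$$
The sum of $\omega_k$ over all runs is finite. In an infinite last run, $\|y^k-x^*\|$ therefore converges. If there are infinitely many runs, then, uniformly within run $r$,
$$\|X_{r+1}-x^*\|^2-o(1)\le\|y^k-x^*\|^2\le\|X_r-x^*\|^2+o(1).$$
In both cases the distance from the iterates to $x^*$ converges. Also $\|x^k-Tx^k\|\le\|u^k\|\to0$, so Lemma 2.1 applies. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is $N$, depending only on the $\theta_i$ and $\beta$, such that the iterates converge weakly to a fixed point in each of the following cases:*

(i) *all $g_j\ge0$ and all $n_r\ge N$;*

(ii) *$T$ is affine and all $n_r\ge N$;*

(iii) *$\sum_r1/n_r<\infty$, which includes the unrestarted method;*

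(iv) *the $n_r$ are arbitrary and Step 3 is replaced by $X_{r+1}=y^{n_r}$.*

*Proof.* An infinite last run, and case (iv), are covered by (3.3) and Lemma 3.2. We may thus assume that all runs are finite.

In case (i), (3.5) gives, for $n\ge N$,
$$\|x^n-x^*\|^2\le\|x^0-x^*\|^2-\sigma\kappa\Sigma_n. \tag{3.8}$$
Summing over the runs verifies the hypotheses of Lemma 3.2.

In case (ii), let $L$ be the linear part of $I-T$. Then $s_k=Q(w^{k-1}-x^*)$, where the quadratic form $Q(w)=\langle Lw,w\rangle-(1-c)\|Lw\|^2$ satisfies $0\le Q(w)\le C\|w\|^2$. Hence
$$s_k\le2s_l+C\|w^{k-1}-w^{l-1}\|^2.$$
Choose $J$ such that $g_j\ge\sigma/2$ for $j\ge J$. Then choose $J'>J$ with $4\sum_{j<J}|g_j|\le\sigma(J'-J)$. For $n\ge J'$, average the last inequality over $J\le n-l<J'$ and use (3.7). This gives
$$\sum_{j<J}|g_j|s_{n-j}\le\frac\sigma2\sum_{J\le j<J'}s_{n-j}+\frac{C\Sigma_n}n.$$
So (3.5) again implies (3.8), after enlarging $N$.

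In case (iii), (3.3), (3.4) and Young's inequality give, for large $n$,
$$\|x^n-x^*\|^2\le(1+C/n)\|x^0-x^*\|^2-\sigma\kappa\Sigma_n.$$
Since $\prod_r(1+C/n_r)<\infty$, Lemma 3.2 applies once more. □

We now show that the sign condition in (i) is necessary.

**Theorem 3.2.** *Let $H$ be infinite-dimensional and $\beta\in(0,1)$. Suppose that Assumption 3.2 (i) holds and that $g_j<0$ for some $j$. Then the following holds for infinitely many $n$, and for all sufficiently large $n$ if $m=2$.*

*There are $\varepsilon\in(0,1/4)$, a $\beta$-averaged map $T$ with $T0=0$, and a starting point such that the iterates $\hat x^1,\hat x^2,\dots$ of Algorithm 1 with period $n$ satisfy*
$$\|\hat x^k\|\asymp k^{\varepsilon^2},\qquad \|\hat x^k-T\hat x^k\|=O(k^{\varepsilon^2-1/2}).$$

*Proof.* **Step 1: choice of the period.** Put $\tau_k=g_0+\dots+g_{k-1}$ and $\ell=n-j$. We require
$$\tau_n>0,\qquad \tau_k-\tau_\ell\notin\tau_n\mathbb Z\quad(1\le k\le n,\ k\ne\ell). \tag{3.9}$$
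The sequence $\tau_k=\sigma k+O(1)$ is eventually strictly increasing. For large $n$, the differences in (3.9) are therefore nonzero and lie in $(-2\tau_n,\tau_n)$. So (3.9) can fail only if $\tau_n-\tau_{n-j}$, which tends to $j\sigma>0$, equals $-\tau_k$ for one of the finitely many negative $\tau_k$.

If this happened for all large $n$, then $\tau_n-\tau_{n-j}$ would be eventually constant. The convergent sequence $g_n$ would be eventually periodic, hence eventually constant. Then $1/p=(1-\zeta)G$ would be a polynomial, forcing $p=1$ and $g_j=1$. Thus (3.9) holds for infinitely many $n$.

For $m=2$, no $\tau_k$ is negative, so (3.9) holds for all large $n$. Indeed, the $\tau_k$ are the Taylor coefficients of $1/((1-\zeta)^2p)$. If the zeros of $p$ are real, this is a product of two series $1/((1-\zeta)(1-b\zeta))$ with $|b|<1$, and each has positive coefficients. Otherwise $p=1-2b\zeta\cos\phi+b^2\zeta^2$ with $0<b<1$ and $0<\phi<\pi$, and
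$$\frac{2b(1-\cos\phi)\zeta}{(1-\zeta)^2p}=\Big(\frac{1-b\zeta}{1-\zeta}\Big)^2\sum_{k\ge0}b^k\Big(k+1-\frac{\sin(k+1)\phi}{\sin\phi}\Big)\zeta^k.$$
Both factors on the right have non-negative coefficients.

Fix $n$ satisfying (3.9). Give stage $k$ of run $r$ the *time* $t_{r,k}=r\tau_n+\tau_k$, $1\le k\le n$. Distinct times differ by at least a fixed positive number. By (3.9), a stage with $k=\ell$ shares its time with no other stage.

In the rest of the proof, constants may depend on $n$ but not on $\varepsilon$ or the stages. We number the runs from a large index $r_0$, chosen independently of $\varepsilon$.

**Step 2: one scalar run.** For $\mu\in\mathbb C^n$ near $0$, define $Z_k(\mu)$ and $R(\mu)$ by the triangular system
$$Z_k=1-\sum_{l\le k}g_{k-l}\mu_lZ_l+c\mu_kZ_k,\qquad R=1-\sum_{l\le n}g_{n-l}\mu_lZ_l. \tag{3.10}$$
These functions are holomorphic, and
$$\begin{aligned}\log Z_k&=-\sum_{l\le k}g_{k-l}\mu_l+c\mu_k+O(|\mu|^2),\\ \log R&=-\sum_{l\le n}g_{n-l}\mu_l+\mathsf q(\mu)+O(|\mu|^3),\end{aligned} \tag{3.11}$$
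where $\mathsf q$ is a homogeneous quadratic polynomial with real coefficients. Put $\chi=\mathsf q(1,\dots,1)/\tau_n$ and
$$b_k(\xi)=1+|\chi|-\chi\xi^2+\frac{\tau_n(2+|\chi|)}{|g_j|}\mathbf 1_{\{k=\ell\}}.$$
Then $1\le b_k\le C$ on $[-1,1]$. Because $g_{n-\ell}=g_j<0$,
$$\sum_{k=1}^ng_{n-k}b_k(\xi)=-\tau_n(1+\chi\xi^2). \tag{3.12}$$

**Step 3: the orbit.** Let $a(t)=\varepsilon t^{-1/2}$, and define $\mu_r=(\mu_{r,1},\dots,\mu_{r,n})$ by
$$\mu_{r,k}(\xi)=-\mathrm i\,a(t_{r,k})\xi+a(t_{r,k})^2b_k(\xi).$$
Define real numbers by $\phi_{r_0}=0$ and
$$\phi_{r+1}=\phi_r+\sum_{l\le n}g_{n-l}a(t_{r,l}),\qquad \phi_{r,k}=\phi_r+\sum_{l\le k}g_{k-l}a(t_{r,l})-c\,a(t_{r,k}).$$

On the complex disc $|\xi|\le2$, we have $\mathsf q(\mu_r)=-\chi\varepsilon^2\xi^2/r+O(\varepsilon^2r^{-3/2})$. By (3.12), the leading terms in $\xi^2$ cancel in (3.11), and
$$\log R(\mu_r)=\mathrm i(\phi_{r+1}-\phi_r)\xi+\varepsilon^2\log\frac{r+1}r+D_r(\xi),\qquad D_r=O(\varepsilon^2r^{-3/2}).$$
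Set
$$X_r=(r\tau_n)^{\varepsilon^2}\exp\Big(\mathrm i\phi_r\xi-\sum_{r'\ge r}D_{r'}\Big),\qquad z_{r,k}=Z_k(\mu_r)X_r,\qquad u_{r,k}=\mu_{r,k}z_{r,k}.$$
Then $X_{r+1}=R(\mu_r)X_r$. With $t=t_{r,k}$,
$$z_{r,k}=t^{\varepsilon^2}\exp\big(\mathrm i\phi_{r,k}\xi+E_{r,k}(\xi)\big),\qquad |E_{r,k}|\le C\varepsilon a(t). \tag{3.13}$$
The function $E_{r,k}$ is holomorphic on the disc. By Cauchy's estimate, its derivative on $[-1,1]$ is also $O(\varepsilon a(t))$.

We regard these functions as elements of the complex space $L^2(\nu)$ with the real inner product $\operatorname{Re}\int f\bar h\,d\nu$. This space embeds isometrically in $H$.

**Step 4: monotonicity.** We claim that, for small $\varepsilon$, the pairs $(z_{r,k},u_{r,k})$ together with $(0,0)$ form a monotone set.

Since $\operatorname{Re}\mu_{r,k}\ge0$ on $[-1,1]$, the comparison with $(0,0)$ is immediate. So is the comparison of two stages with equal times, because they have the same multiplier.

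Consider two stages with times $t<t'$. Drop the indices and mark the quantities of the second stage by primes, so that $a=a(t)$ and $a'=a(t')$. Put
$$\Gamma=\langle u-u',z-z'\rangle,\qquad \Lambda=\log(t'/t),\qquad \Phi=\phi'-\phi,\qquad W=(tt')^{\varepsilon^2}.$$
The separation of times gives $\Lambda\ge1/(Ct)$.

With $F(t)=2\varepsilon\sqrt t$, the definitions of the phases give
$$\begin{aligned}\phi_{r+1}-\phi_r&=F((r+1)\tau_n)-F(r\tau_n)+O(\varepsilon r^{-3/2}),\\ \phi_{r,k}-\phi_r&=F(t_{r,k})-F(r\tau_n)-c\,a(t_{r,k})+O(\varepsilon r^{-3/2}).\end{aligned}$$
Hence $\Phi=F(t')-F(t)+O(\varepsilon\int_t^{t'}s^{-3/2}ds)$. For $r_0$ large, this yields
$$\Phi\ge\varepsilon(\sqrt{t'}-\sqrt t)\ge a/C. \tag{3.14}$$

For $\xi\in[-1,1]$, we can write $z'/z=e^{\varrho+\mathrm i\psi}$ with $\varrho,\psi$ real and
$$\psi=\Phi\xi+O(\varepsilon a),\qquad |z||z'|=W(1+O(\varepsilon a)),\qquad |\varrho|\le C\varepsilon^2\Lambda. \tag{3.15}$$
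The first two estimates follow from (3.13). For the third, (3.11) shows that $\log|R(\mu_r)|$ and $\log|Z_k(\mu_r)|$ are $O(\varepsilon^2/r)$ for real $\xi$. Summing over the intervening runs gives $|\varrho|\le C\varepsilon^2(\Lambda+1/t)\le C\varepsilon^2\Lambda$.

Direct expansion gives
$$\Gamma=\int|z||z'|\Big[a^2b(e^{-\varrho}-\cos\psi)+a'^2b'(e^{\varrho}-\cos\psi)+(a-a')\xi\sin\psi\Big]d\nu.$$
Using $e^{\pm\varrho}\ge1-|\varrho|$ and (3.15), we obtain
$$\frac\Gamma W\ge\frac{a^2}2\int(1-\cos\psi)\,d\nu+(a-a')\big(S(\Phi)-C\varepsilon a\big)-C\varepsilon^2a^2\Lambda. \tag{3.16}$$

*Case 1: $\Phi\le1$.* By Lemma 2.2 and (3.14), for small $\varepsilon$ the middle term of (3.16) is at least $(a-a')\Phi/40$. Moreover,
$$(a-a')\Phi\ge\varepsilon^2\frac{(\sqrt{t'}-\sqrt t)^2}{\sqrt{tt'}}\ge\frac{\varepsilon^2\Lambda^2}4\ge\frac{a^2\Lambda}C.$$
This dominates the last term of (3.16) for small $\varepsilon$.

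*Case 2: $\Phi>1$ and $t'\le\varepsilon^{-8}t$.* Lemma 2.2 and (3.16) give
$$\frac\Gamma{Wa^2}\ge\frac{1-K(1)}2-C\varepsilon-C\varepsilon^2\log\frac1\varepsilon,$$
which is positive for small $\varepsilon$.

*Case 3: $t'>\varepsilon^{-8}t$.* Here we use
$$\Gamma\ge a^2\|z\|^2-W\Big|\int e^{\mathrm i\Phi\xi}(\bar\mu+\mu')e^{\bar E+E'}d\nu\Big|.$$
The function $(\bar\mu+\mu')e^{\bar E+E'}(1-|\xi|)^2$ vanishes at $\pm1$ and is $Ca$-Lipschitz. Integration by parts bounds the integral by $Ca/\Phi$. Since $a\Phi\ge\frac12\varepsilon^2(t'/t)^{1/2}$ by (3.14),
$$\frac\Gamma{Wa^2}\ge\frac12\Big(\frac t{t'}\Big)^{\varepsilon^2}-\frac C{\varepsilon^2}\Big(\frac t{t'}\Big)^{1/2}.$$
This is positive for small $\varepsilon$, because $(t'/t)^{1/2-\varepsilon^2}\ge\varepsilon^{-3}$. The claim is proved.

**Step 5: the operator.** Let $M$ be a maximal monotone extension of this set in $H$, and define
$$T=(1-2\beta)I+2\beta\Big(I+\frac1{2\beta}M\Big)^{-1}.$$
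Then $T$ is $\beta$-averaged and $T0=0$. Whenever $u\in Mz$, we have $T(z+(1-c)u)=z-cu$.

In run $r$, put $x^k=X_r$ for $k\le0$ and $x^k=z_{r,k}-cu_{r,k}$ for $1\le k\le n$. By (3.10), these points satisfy (3.1) with $u^k=u_{r,k}$. Hence $w^{k-1}=z_{r,k}+(1-c)u_{r,k}$ and $Tw^{k-1}=x^k$. Also $x^n=R(\mu_r)X_r=X_{r+1}$.

These points are therefore the iterates of Algorithm 1 started at $X_{r_0}$. The asserted estimates follow from (3.13) and $\|x^k-Tx^k\|\le\|u_{r,k}\|$. □

**Corollary 3.1.** *Let $H$ be infinite-dimensional and $0<\lambda<2\alpha$. Consider one of two classes:*

- *all solvable problems (1.1), with $\beta=2\alpha/(4\alpha-\lambda)$;*
- *all solvable problems (1.1) with $B=0$, with $\beta=\lambda/(2\alpha)$.*

*If Assumption 3.2 holds, the following are equivalent.*

(a) *$g_j\ge0$ for every $j$.*

(b) *There is $N$ such that, for every problem in the class, every starting point and all lengths $n_r\ge N$, the iterates converge weakly to a solution.*

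(c) *For every sufficiently long period, the iterates are bounded for every problem in the class and every starting point.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. For the first class, apply Theorem 3.2 with $\beta=1/2$ and take $A=0$, $B=M/\lambda$. For the second, apply it with $\beta=\lambda/(2\alpha)$ and take $A=(I-T)/\lambda$. In both cases (c) fails. □

In the parameter range of [13], no lower bound on the run lengths is needed.

**Theorem 3.3.** *Let Assumption 3.1 hold, let $m=2$ and $\theta\ge0\ge\delta$, and suppose that*
$$t:=\theta+|\delta|\le\tfrac13,\qquad \beta t(1+t)<(1-\beta)(1-t)^2. \tag{3.17}$$
*Then the iterates of Algorithm 1 converge weakly to a fixed point for arbitrary lengths $n_r$. Condition (3.17) follows from [13, Assumption 3.2] with $0<\lambda<2\alpha$.*

*Proof.* Put
$$d=-\delta,\qquad b=\frac{1+t}{1-t}\in[1,2],\qquad \rho_0=\frac{bt}{1-t},\qquad \rho=\frac{1-\beta}\beta.$$
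Then $\rho>\rho_0$ by (3.17). Within a run, let $v^k=x^k-x^{k-1}$ and
$$\Delta_k=\|x^k-x^*\|^2-\|x^{k-1}-x^*\|^2,\qquad \Psi_k=bt\|v^k-dv^{k-1}\|^2.$$

Fix $k\ge0$ and write $v=v^k$, $h=v^k+v^{k-1}$. Then $w^k-x^k=tv-dh$. Expanding $\|w^k-x^*\|^2$ in (2.1) gives
$$\Delta_{k+1}-\theta\Delta_k+d\Delta_{k-1}\le-\rho\|u^{k+1}\|^2+\|tv-dh\|^2+t\|v\|^2-d\|h\|^2.$$
Since $v^{k+1}-dv=-u^{k+1}+(\theta v-dh)$, convexity of the squared norm gives
$$\Psi_{k+1}\le\rho_0\|u^{k+1}\|^2+b\|\theta v-dh\|^2.$$
Add these inequalities and subtract $(1-d)\Psi_k=(1-d)bt\|(1+d)v-dh\|^2$. The result is
$$\begin{aligned}&\Delta_{k+1}-\theta\Delta_k+d\Delta_{k-1}+\Psi_{k+1}-(1-d)\Psi_k\\&\qquad\le-(\rho-\rho_0)\|u^{k+1}\|^2-d\big(c_1\|v\|^2+2c_2\langle v,h\rangle+c_3\|h\|^2\big),\end{aligned} \tag{3.18}$$
where
$$c_1=b[\theta+t(2-d-d^2)],\qquad c_2=t-bd(1-td),\qquad c_3=1-d(2+t)-btd^2.$$
Since $0\le d\le t\le1/3$, we have $c_1\ge14bt/9$, $|c_2|\le t$ and $c_3\ge4/27$. Also $t/b\le t(1-t)\le2/9<56/243$, so $c_1c_3\ge c_2^2$. The last bracket in (3.18) is therefore non-negative.

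Induction in (1.3) gives $(1-t)/(1-\theta)\le g_j\le1/(1-\theta)$ for $j\ge0$. Consequently,
$$g_j\ge\frac{1-t}{1-\theta}+\theta g_{j-1}\ge(1-d)g_{j-1}.$$
Multiply (3.18) by $g_{n-1-k}$ and sum over $0\le k<n$. For $1\le k\le n$, the coefficient of $\Delta_k$ is $1$ and that of $\Psi_k$ is non-negative. As $\Delta_{-1}=\Delta_0=\Psi_0=0$, we obtain
$$\|x^n-x^*\|^2\le\|x^0-x^*\|^2-(1-t)(\rho-\rho_0)\Sigma_n\qquad(n\ge1).$$
Assumption 3.2 (i) holds because $t<1$, so Lemma 3.2 gives convergence.

Finally, the first inequality of [13, Assumption 3.2 (ii)] implies $t<1$. The second rearranges to
$$\beta t(1+t)<(1-\beta)\big((1-t)^2-4\theta d\big).$$
Since $\beta>1/2$ there, $t(1+t)<(1-t)^2$, that is, $t<1/3$. This proves (3.17). □

**Remark 3.1.** (i) The convergence statements hold for each admissible sequence of lengths. They therefore cover restart times chosen adaptively from the iterates.

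(ii) The constant $c$ in Assumption 3.2 (ii) cannot be lowered if the unrestarted method is to converge for all $\beta$-averaged maps and all initial histories. Suppose that $\operatorname{Re}G(\zeta)\le c$ with $|\zeta|=1$, $\zeta\ne1$. By (2.2), multiplication by $G(\zeta)/(G(\zeta)-1)$ is $\beta$-averaged on $\mathbb C$, and it has the non-convergent orbit $x^k=\zeta^{-k}$. Similar rotation tests are used in [6].

(iii) With $A=\nabla f$ and $B=\partial h$, Theorems 3.1 and 3.3 apply to solvable problems $\min(f+h)$, where $f$ is convex and $L$-smooth, $h$ is proper, convex and lower semicontinuous, and $\alpha=1/L$. This includes LASSO, but not the nonconvex SCAD problem.

## 4. Examples

We take $m=2$ throughout, and all values below are exact. Assumption 3.2 (i) means $\delta>-1$ and $|\theta|<1-\delta$. For $|\zeta|=1$ and $x=\operatorname{Re}\zeta\neq1$,
$$2\operatorname{Re}G(\zeta)=\frac{1-\theta+\delta-2(\theta+\delta)x-4\delta x^2}{((1-\delta)x-\theta)^2+(1+\delta)^2(1-x^2)}. \tag{4.1}$$

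### 4.1. Application to general inclusions

Here $c=\lambda/(4\alpha)>0$.

**Example 4.1.** Let $\theta\ge0\ge\delta$ satisfy Assumption 3.2. Taking $x=0$ in (4.1) gives $\theta+|\delta|<1$. The induction used in Theorem 3.3 then shows that all $g_j>0$. With the sign pattern of [13], sufficiently spaced restarts thus preserve convergence throughout the range of Assumption 3.2.

**Example 4.2.** Let $\theta=-1/2$, $\delta=-4/5$ and $\lambda=\alpha$. Assumption 3.2 (ii) reduces to
$$1.6x^2+1.7x+0.555>0,$$
which holds because the discriminant is negative. So the unrestarted method converges on every solvable problem. However, $g_2=-1/20$. For every sufficiently long period, there is a solvable problem in $\ell^2$ on which the restarted iterates tend to infinity.

### 4.2. Application to cocoercive equations

Here $B=0$ and $c=1-\alpha/\lambda$. Under Assumption 3.2 (i), part (ii) holds for all small $\lambda$.

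**Example 4.3.** In this class, divergence also occurs with the sign pattern of [13]. Let $\theta=1/4$, $\delta=-9/10$ and $\lambda=\alpha/10$. Assumption 3.2 (ii) reduces to
$$68.4x^2-15.8x+1.155>0,$$
which again has negative discriminant. Since $g_3=-7/320$, Theorem 3.2 applies.

More generally, at $\delta=-1$ we have
$$g_3=\theta(\theta^2+\theta-1),\qquad g_4=(\theta^2-1)(\theta^2+\theta-1).$$
The same failure therefore occurs for every $\theta\in(0,1)$ other than $(\sqrt5-1)/2$, provided that $\delta>-1$ is close to $-1$ and $\lambda$ is small.

**Example 4.4.** The lower bound $N$ in Theorem 3.1 (i) and (ii) cannot be omitted. For $\theta=-5/8$ and $\delta=1/8$, induction gives $0<g_j\le8/7$. The numerator of (4.1) exceeds the denominator by $3(1-x)/32$, so Assumption 3.2 holds for every $\beta<1$.

Let $T$ be multiplication by $\mu=1-\beta+\beta\mathrm i$ on $\mathbb C$. With period three,
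$$X_{r+1}=\frac{\mu(9\mu^2+63\mu-8)}{64}X_r.$$
As $\beta\to1$, the modulus of this factor tends to $\sqrt{4258}/64>1$. For $\beta$ close to $1$, the iterates diverge geometrically.

## 5. Conclusion

Under Assumption 3.2 and in infinite dimension, the signs of the $g_j$ decide whether sufficiently spaced restarts preserve convergence on all solvable problems. Two inertial parameters are the fewest for which this can fail, and tests on affine problems cannot detect the failure. Under the same assumption, restarting (1.2) at
$$\frac{x^k-\theta x^{k-1}-\delta x^{k-2}}{1-\theta-\delta}$$
preserves convergence for every schedule, without further operator evaluations.

We have not determined whether divergence with long periods can occur in finite dimension or for convex minimization. The exact parameter range in which ordinary restarts of all lengths preserve convergence also remains open; Theorem 3.3 gives only a sufficient condition.
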